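# A Work-Efficient Parallel Algorithm for Linear Matroid Intersection and Parity with Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Monte Carlo parallel algorithm that finds a maximum-weight common base of two linear matroids represented over the same field and, more generally, a maximum-weight parity base of a linear matroid. For $n$ elements, rank $r$ and integer weights between $0$ and $W$, it has depth polylogarithmic in $nW$ and performs $\tilde O(nr^{\omega-1}+Wr^\omega)$ operations, where $\omega$ is the matrix multiplication exponent. Thus the sequential bound of Harvey (2007) can be attained in polylogarithmic depth. In a general graph with $v$ vertices, the algorithm finds a maximum-weight perfect matching with $\tilde O(Wv^\omega)$ work. For weights in $\{0,1\}$, a variant finds a solution of any prescribed weight within the same bounds. The main ingredient is a parallel version of a recent determinant algorithm of Villard (2026), which we extend to matrices that are not cyclic.

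## 1 Introduction

In the linear matroid parity problem, we are given $n$ pairs of vectors in $\mathbb F^r$, called *lines*, and we seek $r/2$ lines whose vectors form a basis. This problem contains both linear matroid intersection and perfect matching in general graphs. Lovász [15] showed that its solutions are the monomials of a Pfaffian. Integer weights can then be recorded as exponents of a variable [2].

This observation leads to fast sequential algorithms when the maximum weight $W$ is small. Using Storjohann's algorithms for polynomial matrices [22], Sankowski [20] solved weighted bipartite matching on $v$ vertices in time roughly $Wv^\omega$. Harvey [9] obtained $\tilde O(nr^{\omega-1}W^{1+\epsilon})$ for weighted linear matroid intersection, and Cygan, Gabow and Sankowski [5] obtained $\tilde O(Wv^\omega)$ for general graphs. For weighted parity, Cheung, Lau and Leung [4] gave an $\tilde O(Wnr^\omega)$ algorithm. Sato and Yamaguchi [21] decide in matrix multiplication time whether a graph has a perfect matching with exactly $k$ red edges. When $W$ is large, combinatorial algorithms [6, 8, 10] are faster than the weighted algorithms above.

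The same observation places these problems in RNC when $W$ is polynomially bounded [13, 16, 17], but the parallel algorithms do much more work. For unweighted graph matching, the gap was reduced by Galil and Pan [7] and closed by Sankowski [19]. To our knowledge, it has remained open for weighted matroid intersection, for weighted matching in general graphs, and for exact matching. The difficulty lies in constructing a solution, as two standard methods illustrate.

- *Elimination.* Elements are accepted or rejected one at a time while an inverse matrix is updated. The updates can be batched, but each decision depends on the previous ones.
- *Isolation.* A random perturbation makes the optimum unique, so that all decisions can be made at once [16]. The perturbed weights are of order $Wnr$. Even at the cost of Storjohann's algorithm, one determinant then takes about $Wnr^{\omega+1}$ operations.

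A recent result in computer algebra offers a way around this. Villard [23] showed that, for $\omega>2$, the characteristic polynomial of an $N\times N$ matrix can be computed with $O(N^\omega)$ operations and no divisions. Along the way, his algorithm computes a *bivariate* determinant $\det(\lambda I-L(t))$, with $L$ of degree one, through projections of decreasing size. He notes that the method leads to the characteristic polynomial of a polynomial matrix whose constant term is cyclic, and leaves this for future work. We will use one variable for the weights and the other to break ties.

**1.1 The Approach of Karp, Upfal and Wigderson** The first RNC algorithm for constructing a perfect matching [13] breaks ties gradually. In outline, it works as follows.

(K1): Choose a random set of edges, and prefer the perfect matchings that use as many of them as possible.

(K2): Find the edges that lie in no preferred matching. This uses determinants in which a variable marks the random set.

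(K3): Delete those edges, commit to edges that have become forced, and repeat.

The random weights here are only $0$ and $1$. In a weighted problem, however, they need a variable of their own. Interpolating this second variable multiplies the work by about $r$.

**1.2 Our Results** We show that the second variable costs only polylogarithmic factors, even in parallel. Throughout, field operations have unit cost and $\tilde O$ hides powers of $\log(nW)$. Our algorithms are Monte Carlo and are correct with high probability.

**Theorem 1.** *Let $(a_e,b_e)$, $e\in S$, be $n$ lines in $\mathbb F^r$ with weights in $\{0,\dots,W\}$. One can find a maximum-weight parity base, or report that there is no parity base, with $\tilde O(nr^{\omega-1}+Wr^\omega)$ work and $\tilde O(1)$ depth. If the vectors are given in sparse form, the term $nr^{\omega-1}$ may be replaced by $\sum_e|a_e||b_e|$, where $|a|$ is the number of non-zero entries of $a$.*

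**Theorem 2.** *If the weights are in $\{0,1\}$, the same bounds hold for finding a parity base of weight exactly $k$, or reporting that there is none.*

**Corollary 3.** *For weights in $\{0,\dots,W\}$, the following can be found in $\tilde O(1)$ depth, when they exist.*

- *A maximum-weight common base of two matroids represented by $r\times n$ matrices over the same field, with $\tilde O(nr^{\omega-1}+Wr^\omega)$ work.*
- *A maximum-weight perfect matching in a simple graph on $v$ vertices, with $\tilde O(Wv^\omega)$ work.*
- *A perfect matching with exactly $k$ red edges in such a graph, with $\tilde O(v^\omega)$ work.*

The work is within polylogarithmic factors of the sequential bounds in [4, 5, 9, 20, 21], or below them. For $W\le n/r$, it is essentially the cost of Gaussian elimination on the input. Two restrictions of [9] remain: the work is pseudopolynomial in $W$, and there must be a single field.

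Our search procedure is a variant of (K1)–(K3), and we use derivatives to classify elements as in [5]. From Villard [23] we take the recursion through shrinking projections with truncated coefficients, which builds on Kaltofen and Villard [12]. Three obstacles remain.

(Form): The recursion needs a matrix $I-\lambda L(t)$ with $L$ polynomial in $t$, and the natural matrix of a weighted instance is not of this form. For maximum weight, we add terms that cannot affect the leading coefficient. For exact weight, we change coordinates.

(Cyclicity): Our matrices are not cyclic. Skew-symmetry repeats every non-zero eigenvalue, and the eigenvalue zero may have many Jordan blocks. We show that the recursion can be made to compute the *minimal* polynomial of an arbitrary polynomial matrix. For our matrices, this yields the Pfaffian in every characteristic.

(Depth): Each level of the recursion solves a structured linear system over truncated power series, and this system is singular. We pad it to a non-singular system that still gives a valid recurrence. One numerical inversion followed by Newton iteration then suffices.

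## 2 Preliminaries

We assume that $W\ge1$, that $r$ is even and at most $2n$, and that all input vectors are non-zero. For a set $B$, we write $w(B)=\sum_{e\in B}w_e$ and $y^B=\prod_{e\in B}y_e$.

**2.1 Matroid Parity** A set $B$ of $r/2$ lines is a *parity base* if the matrix with columns $a_e,b_e$ ($e\in B$) has non-zero determinant. Denote this determinant by $\delta_B$.

Two matroids represented by $Q_1$ and $Q_2$ give the lines $\big((Q_1)_{*,e}\oplus0,\;0\oplus(Q_2)_{*,e}\big)$, whose parity bases are the common bases. A graph gives one line for each edge, consisting of the unit vectors of its ends. Here the parity bases are the perfect matchings, and $|a_e||b_e|=1$. So Corollary 3 follows from Theorems 1 and 2.

A matrix is *alternating* if it is skew-symmetric with zero diagonal. Its Pfaffian satisfies $(\operatorname{Pf}M)^2=\det M$.

**Fact 4** (Lovász [15]). $\operatorname{Pf}\big(\sum_e x_e(a_eb_e^T-b_ea_e^T)\big)=\sum_B\delta_Bx^B$, *where $B$ ranges over the parity bases.*

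**Fact 5.** *For a non-singular alternating matrix $M$ and $i<j$, we have $\partial\operatorname{Pf}M/\partial M_{i,j}=(\operatorname{Pf}M)(M^{-1})_{j,i}$.*

**2.2 Parallel Computation** We use a PRAM with unit-cost arithmetic in $\mathbb F$. *Work* is the total number of operations, and *depth* is the parallel time. We let $\omega$ be any value for which a recursive bilinear algorithm multiplies $m\times m$ matrices in $O(m^\omega)$ operations. Such an algorithm has depth $O(\log m)$.

Random field elements are drawn independently from a set whose size is a sufficiently large polynomial in $nW$. If $\mathbb F$ is too small, we pass to an extension of degree $O(\log nW)$, at a cost of $\tilde O(1)$ per operation. By the Schwartz–Zippel lemma, any polynomial number of non-zero polynomials of polynomially bounded degree are all non-zero at a random point, with high probability.

A *circuit* has gates $+,-,\times$ and constants from $\mathbb F$. It is *shallow* if its depth is $\tilde O(1)$.

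**Fact 6.**

*(a) Two $m\times m$ matrices of bivariate polynomials, with degrees less than $d$ and $p$ in the two variables, can be multiplied by a shallow circuit of size $\tilde O(m^\omega dp)$* [3].

*(b) The rank of an $N\times N$ matrix over $\mathbb F$, and its inverse if it exists, can be computed by a randomized algorithm with $\tilde O(N^\omega)$ work and $\tilde O(1)$ depth* [11].

By Newton iteration, the bound in (a) also covers the truncated inverse of a matrix power series with constant term $I$. By divide and conquer, a substitution $t\mapsto t+t_0$ has a shallow circuit of nearly linear size. Our circuits are assembled from these recursive circuits and from balanced sums. They can therefore be written down in $\tilde O(1)$ depth, with work nearly linear in their size.

**2.3 Derivatives** Let $y=(y_e)$ be indeterminates and let $y^*$ be a random point. Let $\mathfrak m$ be the ideal generated by the differences $y_e-y_e^*$, and put $\mathcal A=\mathbb F[y]/\mathfrak m^2$. A rational function $f$ that is defined at $y^*$ has an image in $\mathcal A$, which records its value and gradient at $y^*$. A circuit with inputs $y$ computes $f$ *to first order* if its output has the same image.

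**Fact 7** (Baur and Strassen [1]). *Given a shallow circuit of size $\sigma$ that computes $f$ to first order, the value and all partial derivatives of $f$ at $y^*$ can be found with $\tilde O(\sigma)$ work and $\tilde O(1)$ depth.*

The depth bound holds because the reverse pass can sum the contributions at each gate along a balanced tree.

We use $\mathcal A$ only in the analysis; circuits are evaluated over $\mathbb F$. The ring lets us avoid divisions. Suppose that $T$ is a matrix over $\mathcal A$ and $R_0=T(y^*)^{-1}$. The entries of $I-R_0T$ lie in $\mathfrak m$, so $(I-R_0T)^2=0$. Hence

$$T^{-1}=2R_0-R_0TR_0. \tag{1}$$

We compute $R_0$ by Fact 6(b) and place its entries in the circuit as constants.

## 3 Algorithm Overview

A *solution* means a maximum-weight parity base for Theorem 1, and a parity base of weight $k$ for Theorem 2. The algorithm keeps a set $B_0$ of accepted lines and a disjoint set $U$ of undecided lines. Let

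$$\mathcal B=\{\,B\subseteq U : B_0\cup B\text{ is a solution}\,\}.$$

Each round performs the three steps below. Every step relies on the one before it, and we present them from last to first.

Input: The sets $B_0$ and $U$, initially $\emptyset$ and $S$. Draw $\xi\in\{0,1\}^U$ uniformly, and let $\mathcal B_\xi$ consist of the members of $\mathcal B$ that maximize $\xi(B)$.

Step A: For a certain polynomial matrix $L$, build a circuit for the least common denominator of $(I-\lambda L)^{-1}$. (Section 6)

Step B: From this denominator, extract a polynomial $f$ whose monomials are exactly the $y^B$ with $B\in\mathcal B_\xi$. (Section 5)

Step C: Use the gradient of $f$ to accept the lines that lie in every member of $\mathcal B_\xi$, and to discard those that lie in none. (Section 4)

The algorithm stops when $|B_0|=r/2$. If there is no solution, Step B detects this in the first round. Every round uses fresh randomness.

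## 4 Step C: A Solution from Random Bits

Call a line of $U$ *settled* if it lies in all members of $\mathcal B_\xi$ or in none. The next lemma is the threshold argument behind the isolation lemma [16], applied with only two possible weights.

**Lemma 8.** *If $\mathcal B\neq\emptyset$, then each $e\in U$ is settled with probability at least $1/2$.*

*Proof.* We may assume that some member of $\mathcal B$ contains $e$ and some member avoids it. Fix all bits other than $\xi_e$. Let $\beta_0$ be the maximum of $\xi(B)$ over members avoiding $e$, and let $\beta_1$ be the maximum of $\xi(B\setminus\{e\})$ over members containing $e$. Then $e$ is unsettled only if $\beta_0=\beta_1+\xi_e$. This holds for at most one value of $\xi_e$. □

Step C removes the settled lines from $U$ and adds the accepted ones to $B_0$. Every member of $\mathcal B_\xi$ is consistent with all these decisions, so $\mathcal B$ remains non-empty. If the steps make no errors, the expected size of $U$ after $j$ rounds is at most $n2^{-j}$. Hence $B_0$ is a solution after $O(\log n)$ rounds, with high probability.

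It remains to recognize the settled lines. A line $e$ lies in no member of $\mathcal B_\xi$ iff $\partial f/\partial y_e$ is the zero polynomial. It lies in every member iff $f-y_e\,\partial f/\partial y_e$ is the zero polynomial. These polynomials have degree at most $r/2$, so it suffices to test them at $y^*$. By Fact 7, all tests can be made at once, given a shallow circuit that computes a non-zero constant multiple of $f$ to first order.

Theorems 1 and 2 therefore follow once such a circuit is constructed within their bounds.

## 5 Step B: The Polynomial $f$ from a Denominator

Let $K=\mathbb F(y,t)$. For a square matrix $L$ over $K$, let $\Delta_L\in K[\lambda]$ be the least common denominator of the entries of $(I-\lambda L)^{-1}$, normalized so that $\Delta_L(0)=1$. Step A provides the following theorem.

**Theorem 9.** *Let $g\in\mathbb F[y]$ be non-zero, and let $L$ be an $N\times N$ matrix such that $gL$ has entries in $\mathbb F[y,t]$, where $N=O(n)$. Suppose that $g$ and $gL$ have degree at most $N$ in $y$, and that $gL$ has degree at most $W$ in $t$. Let $y^*$ be chosen at random after $L$.*

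*With high probability, a shallow circuit that computes the coefficients of $L$ to first order can be extended by $\tilde O(WN^\omega)$ gates to a shallow circuit that computes the coefficients of $\Delta_L$ to first order. Here $\Delta_L$ is a polynomial in $\lambda$ and $t$. Apart from one evaluation of the given circuit, the construction takes $\tilde O(WN^\omega)$ work and $\tilde O(1)$ depth.*

**5.1 The Matrices** We first contract $B_0$. Let $r'=r-2|B_0|$. Append $r'$ random columns to the vectors of $B_0$, invert the resulting matrix, and let $\Pi$ consist of the last $r'$ rows of the inverse. The kernel of $\Pi$ is the span of $B_0$. So $B_0\cup B$ is a parity base iff $B$ is a parity base of the contracted lines $(\Pi a_e,\Pi b_e)$, $e\in U$. From now on, $\delta_B$ refers to these lines, and we set

$$A_e=\Pi(a_eb_e^T-b_ea_e^T)\Pi^T,\qquad f=\sum_{B\in\mathcal B_\xi}\delta_By^B .$$

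Group the lines of $U$ by the pair $(\xi_e,w_e)$. Our circuit begins by computing $\sum y_eA_e$ for each of the $2(W+1)$ groups, applying $\Pi$ after the summation. A group of $n'$ lines needs $O((n'/r+1)r^\omega)$ gates, by multiplying $r\times r$ blocks. The total is $O(nr^{\omega-1}+Wr^\omega)$. Summing entry by entry instead takes $O(\sum_e|a_e||b_e|+Wr^\omega)$ gates.

For each of the two problems we will form an alternating matrix $M=M_0+\lambda M_1+\lambda^2M_2$. Here $M_0$ is a non-singular matrix over $\mathbb F[y]$, and $M_1,M_2$ are matrices over $\mathbb F[y,t]$. We apply Theorem 9, with $N=2r'$, to

$$L=\begin{pmatrix}-M_0^{-1}M_1&-M_0^{-1}M_2\\ I&0\end{pmatrix}.$$

**Lemma 10.** *In $K[\lambda]$, the polynomial $\Delta_L$ divides $\operatorname{Pf}M$, and every irreducible factor of $\operatorname{Pf}M$ divides $\Delta_L$.*

*Proof.* The lower right block of $I-\lambda L$ is $I$, and its Schur complement is $M_0^{-1}M$. So $I-\lambda L$ is unimodularly equivalent over $K[\lambda]$ to $\operatorname{diag}(M,I)$. Hence $\Delta_L$ is the least common denominator of $M^{-1}$. By Fact 5, $(\operatorname{Pf}M)M^{-1}$ is a polynomial matrix, which gives the first claim. Taking the determinant of the polynomial matrix $\Delta_LM^{-1}$ shows that $(\operatorname{Pf}M)^2$ divides $\Delta_L^{r'}$, which gives the second. □

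Thus $\Delta_L$ and $\operatorname{Pf}M$ can differ only by a scalar in $K$ and in the multiplicities of repeated factors. By Gauss's lemma, these factors can be found in $\mathbb F[y,t,\lambda]$. In both applications, $\operatorname{Pf}M$ has degree at most one in each $y_e$, so a repeated factor involves no $y_e$. Consequently:

(∗) *Regard $\operatorname{Pf}M$ as a polynomial in $y$ with coefficients in $\mathbb F[t,\lambda]$. Every repeated irreducible factor divides all of these coefficients.*

**5.2 Maximum Weight** Choose random constants $c_e$ and define

$$M=\sum_{e\in U}\big(c_e+y_e\lambda^{1+\xi_e}t^{w_e}\big)A_e .$$

Then $M_0=\sum_ec_eA_e$ is a matrix over $\mathbb F$. By Fact 4, it is singular if there is no parity base, and otherwise it is non-singular with high probability. In the singular case we report that there is no solution. In the other case, $L$ satisfies the hypotheses of Theorem 9 with $g=1$, and its coefficients take $O(Wr^\omega)$ further gates.

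The term of $\operatorname{Pf}M$ that is free of $y$ is the non-zero constant $\operatorname{Pf}M_0$. By (∗), there are no repeated factors. Lemma 10 and the normalization at $\lambda=0$ now give

$$(\operatorname{Pf}M_0)\,\Delta_L=\operatorname{Pf}M=\sum_B\delta_B\prod_{e\in B}\big(c_e+y_e\lambda^{1+\xi_e}t^{w_e}\big).$$

Order the monomials in $t$ and $\lambda$ lexicographically, comparing powers of $t$ first. The summand for $B$ has leading term $\delta_By^Bt^{w(B)}\lambda^{r'/2+\xi(B)}$. These terms cannot cancel, since the monomials $y^B$ are distinct. As $\mathcal B$ is non-empty, it is the family of maximum-weight parity bases of the contracted lines. Hence the leading coefficient of $\Delta_L$ is $f/\operatorname{Pf}M_0$.

With high probability $f(y^*)\neq0$, so evaluating the circuit at $y^*$ identifies the output that holds this coefficient. This proves Theorem 1.

**5.3 Exact Weight** Now let the weights be in $\{0,1\}$. The constants $c_e$ would disturb the coefficient that we need, so we change coordinates instead. Define

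$$M=\sum_{e\in U}y_es^{\xi_e}q^{w_e}A_e,\qquad s=1+\lambda,\quad q=1+\lambda t .$$

Then $M_0=\sum_ey_eA_e$. If $M_0(y^*)$ is singular, we report that there is no solution. Otherwise, (1) gives a circuit for $L$ to first order, and Theorem 9 applies with $g=\det M_0$ and $W=1$.

By Fact 4, $\operatorname{Pf}M=\sum_B\delta_By^Bs^{\xi(B)}q^{w(B)}$. By (∗), the only possible repeated factors are the irreducible polynomials $s$ and $q$. So Lemma 10 gives integers $i_0,j_0\ge0$ with

$$(\operatorname{Pf}M_0)\,\Delta_L=\sum_B\delta_By^Bs^{\xi(B)-i_0}q^{w(B)-j_0}.$$

All exponents are non-negative, because $s^{i_0}q^{j_0}$ divides the coefficient of every $y^B$ in $\operatorname{Pf}M$. We rewrite $\Delta_L$ in terms of $s$ and $q$ using $\lambda^it^j=(s-1)^{i-j}(q-1)^j$. This amounts to reindexing and two substitutions, and it takes $\tilde O(r^2)$ gates. Evaluation at $y^*$ then shows, with high probability, which coefficients are non-zero.

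The integer $j_0$ is $\max_Bw(B)-\deg_q\Delta_L$. We find the maximum by running the algorithm of Theorem 1 from the current sets $B_0$ and $U$; it then finds a maximum-weight parity base of the contracted lines.

Now take the coefficient of $q^{k-w(B_0)-j_0}$ in $\Delta_L$. It is zero iff $\mathcal B=\emptyset$. Otherwise, its leading coefficient as a polynomial in $s$ is $f/\operatorname{Pf}M_0$. Finally, let $M^*=M_0(y^*)$. By Fact 5, in $\mathcal A$ we have

$$\frac{\operatorname{Pf}M_0}{\operatorname{Pf}M^*}=1+\sum_{i<j}\big((M^*)^{-1}\big)_{j,i}\,(M_0-M^*)_{i,j}.$$

Multiplying by this expression gives $f/\operatorname{Pf}M^*$ to first order. This proves Theorem 2.

## 6 Step A: Computing the Denominator

This section proves Theorem 9. We add zero rows and columns to $L$ so that $N$ is a power of two; this does not change $\Delta_L$. We also replace $t$ by $t+t_0$ for a random $t_0$, and undo the substitution at the end. With high probability $g(y^*)\ne0$.

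Let $\mu(z)$ be the minimal polynomial of $L$ over $K$. A polynomial $D(\lambda)$ clears the denominators of $\sum_i\lambda^iL^i$ iff $z^jD(1/z)$ annihilates $L$ for all large $j$. Therefore

$$\Delta_L=\lambda^{\deg\mu}\mu(1/\lambda).$$

Now $\mu$ is a monic factor of the characteristic polynomial. By Gauss's lemma, its coefficients lie in $\mathbb F[y,1/g][t]$, and they have degree at most $NW$ in $t$.

**6.1 The Levels** Choose random matrices $X,Y\in\mathbb F^{N\times N}$, and let $X_m,Y_m$ be their first $m$ columns. There is one level for each $m=N,N/2,\dots,1$. At level $m$, put

$$d=2N/m,\qquad H_i=Y_m^TL^iX_m .$$

The $m\times m$ matrix $H_i$ has degree at most $iW$ in $t$.

Level $m$ receives all coefficients of $H_0,\dots,H_{2d-1}$, to first order. It extends this list to $H_0,\dots,H_{4d-1}$ and passes the leading $\frac m2\times\frac m2$ blocks to the next level. At the first level $d=2$, and we compute $H_0,\dots,H_3$ directly with $\tilde O(WN^\omega)$ gates.

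The extension is possible because the given terms already show the rank of the whole sequence. Let $\nu_m$ be the rank of the $2N\times2N$ block Hankel matrix $\big(H_{i+j}(y^*,0)\big)_{0\le i,j<d}$ over $\mathbb F$. We compute $\nu_m$ by evaluating the circuit built so far and applying Fact 6(b).

**Lemma 11.** *With high probability, at every level the infinite block Hankel matrix $(H_{i+j})_{i,j\ge0}$ has rank $\nu_m$ over $K$, and $\nu_1=\deg\mu$.*

Statements of this kind underlie the scalar and block Wiedemann algorithms [12, 24]. Appendix A gives a short proof.

**6.2 A Non-singular System** Fix a level and let $\ell=2N-\nu_m$. Choose random $\alpha_j\in\mathbb F$ and $u_j,v_j\in\mathbb F^m$ for $1\le j\le\ell$. Define

$$G_i=\sum_{j=1}^{\ell}\alpha_j^i\,u_jv_j^T,\qquad \tilde H_i=H_i+G_i,\qquad T=(\tilde H_{i+j})_{0\le i,j<d}.$$

The constants $G_0,\dots,G_{4d-1}$ are obtained from one matrix product whose dimensions are all $O(N)$.

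We claim that $T(y^*,0)$ is non-singular with high probability. A triple $(\alpha,u,v)$ adds the rank-one matrix $\hat u\hat v^T$, where $\hat u=(u;\alpha u;\dots;\alpha^{d-1}u)$ and $\hat v$ is defined likewise. Add the triples one at a time.

If the current matrix is singular, take a non-zero vector $(\pi_0;\dots;\pi_{d-1})$ orthogonal to its columns. Its product with $\hat u$ is $\sum_i\alpha^i\pi_i^Tu$, a non-zero polynomial in $(\alpha,u)$ of degree at most $d$. So, with high probability, $\hat u$ is outside the column space. Similarly, $\hat v^T$ is outside the row space. The rank therefore increases by one at each of the $\ell$ steps, which proves the claim.

Each triple also adds a rank-one matrix to the infinite Hankel matrix. By Lemma 11, $(\tilde H_{i+j})_{i,j\ge0}$ has rank at most $\nu_m+\ell=2N$ over $K$. Since $T$ is non-singular, the first $d$ block columns span all the others. Hence there are $m\times m$ matrices $C_0,\dots,C_{d-1}$ such that

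$$\tilde H_{i+d}=\sum_{j<d}\tilde H_{i+j}C_j\qquad\text{for all }i\ge0. \tag{2}$$

They are determined by the equations with $i<d$. These read $TC=h$, where $C=(C_0;\dots;C_{d-1})$ and $h=(\tilde H_d;\dots;\tilde H_{2d-1})$.

**6.3 Extending the Sequence** The entries of $C$ are rational functions of large degree, and we do not compute them in full. They are defined at $(y^*,0)$, so they have images in $\mathcal A[t]/(t^p)$, and (2) holds in that ring. We take $p=4dW$.

**Lemma 12.** *Given $T(y^*,0)^{-1}$, one can construct a shallow circuit of size $\tilde O(m^\omega dp+N^\omega)$ that computes $C$ from $\tilde H_0,\dots,\tilde H_{2d-1}$ over $\mathcal A[t]/(t^p)$.*

The proof is in Appendix B. Now put

$$D(\lambda)=I-\sum_{j<d}C_j\lambda^{d-j},\qquad \tilde H(\lambda)=\sum_{i\ge0}\tilde H_i\lambda^i .$$

By (2), $E=\tilde HD$ is a polynomial of degree less than $d$ in $\lambda$, so it can be computed from the known terms. Since $D(0)=I$, we can expand $\tilde H=ED^{-1}$ modulo $\lambda^{4d}$ without divisions. Subtracting the $G_i$ gives $H_0,\dots,H_{4d-1}$ modulo $t^p$.

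These matrices have degree less than $4dW=p$ in $t$. The truncation has therefore lost nothing, and the next level is free to work at twice the precision.

By Fact 6 and Lemma 12, the number of gates added at this level is

$$\tilde O(m^\omega dp+N^\omega)=\tilde O(WN^2m^{\omega-2}+N^\omega)=\tilde O(WN^\omega).$$

Evaluating these gates at $y^*$ and computing the constants takes work of the same order and $\tilde O(1)$ depth. There are $O(\log N)$ levels.

**6.4 The Last Level** When $m=1$, we have $d=2N$ and $\nu_1=\deg\mu$. The polynomial $\mu(z)\prod_j(z-\alpha_j)$ is monic of degree $\nu_1+\ell=d$, and it gives a linear recurrence for the scalar sequence $(\tilde H_i)$. The recurrence (2) is unique, so

$$D(\lambda)=\Delta_L\cdot\prod_{j=1}^{\ell}(1-\alpha_j\lambda).$$

We multiply $D$ by the power series inverse of the known product, modulo $\lambda^{N+1}$. This gives $\Delta_L$ modulo $t^p$. Since $p=8NW$ exceeds the degree of $\Delta_L$ in $t$, we obtain all of its coefficients to first order. This proves Theorem 9.

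## A Proof of Lemma 11

*Proof.* Fix a level. For $P\in K^{N\times m}$, let $\mathcal K(P)=(P,\,LP,\,\dots,\,L^{d-1}P)$. This matrix depends linearly on $P$, so its minors have degree at most $N$ in the entries of $P$. With high probability, $\mathcal K(X_m)$ therefore has the largest rank among all the matrices $\mathcal K(P)$. Let $\mathcal V$ be its column space. We show that $\mathcal V$ is invariant under $L$.

Since $md>N$, there is a vector $\kappa=(\kappa_0;\dots;\kappa_{d-1})\neq0$ with $\mathcal K(X_m)\kappa=0$. We claim that

$$\mathcal K(P)\kappa\in\mathcal V\qquad\text{for every }P. \tag{3}$$

Suppose that this fails for some $P$. Choose columns of $\mathcal K(X_m)$ that form a basis of $\mathcal V$. Consider the corresponding columns of $\mathcal K(X_m+\varepsilon P)$, together with the vector $\mathcal K(P)\kappa$. These vectors are independent at $\varepsilon=0$. Since $K$ is infinite, they are also independent for some $\varepsilon\neq0$. But $\mathcal K(P)\kappa=\varepsilon^{-1}\mathcal K(X_m+\varepsilon P)\kappa$, so they all lie in the column space of $\mathcal K(X_m+\varepsilon P)$. This contradicts the maximality of the rank and proves (3).

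Choose a coordinate $j$ for which $\phi(z)=\sum_i(\kappa_i)_jz^i$ is non-zero. Applying (3) to matrices $P$ supported on column $j$ shows that $\phi(L)K^N\subseteq\mathcal V$. Write $z^d=\phi\psi+\rho$ with $\deg\rho<d$. For every column $x$ of $X_m$,

$$L^dx=\phi(L)\psi(L)x+\rho(L)x\in\mathcal V.$$

So $\mathcal V$ is invariant, and it contains the columns of $L^iX_m$ for all $i$. The same argument applies to $L^T$ and $Y_m$.

The block $H_{i+j}$ equals $((L^T)^iY_m)^T(L^jX_m)$. The rank of a product $P_1^TP_2$ depends only on the column spaces of $P_1$ and $P_2$. Hence the infinite Hankel matrix has the same rank over $K$ as its leading $2N\times2N$ submatrix.

Take a largest non-zero minor of that submatrix, before the substitution $t\mapsto t+t_0$. After clearing powers of $g$, it is a polynomial in $(y,t)$ of degree $O(N^2(N+W))$. With high probability it is non-zero at $(y^*,t_0)$, and then the rank is $\nu_m$.

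Finally, let $m=1$ and $\theta=\deg\mu$. The rank is at most $\theta$, because $\mu$ gives a recurrence for $(H_i)$. Conversely, there is $x\in K^N$ such that $x,Lx,\dots,L^{\theta-1}x$ are independent. Choose $x'$ such that $x'^TL^ix$ is $0$ for $i<\theta-1$ and $1$ for $i=\theta-1$. Then $\det(x'^TL^{i+j}x)_{0\le i,j<\theta}=\pm1$. So this determinant is a non-zero polynomial in $(x,x')$, of degree at most $2N$. With high probability it is non-zero at $(X_1,Y_1)$, and then $\nu_1=\theta$. □

## B Proof of Lemma 12

We combine a classical formula for the inverse of a block Hankel matrix [14] with Newton iteration on its generators [18]. We derive the formula to make clear that it holds over $\mathcal A[t]/(t^p)$.

*Proof.* Let $R=T^{-1}$. Let $h'$ be the block row $(\tilde H_d,\dots,\tilde H_{2d-1})$, and let $J$ be the last block column of the identity matrix. We compute the four matrices

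$$C=Rh,\qquad V=RJ,\qquad C'=h'R,\qquad V'=J^TR.$$

First we show that they determine $R$. Let $Z$ be the block shift matrix, with $Z_{i+1,i}=I$. Both $Z^TT+Jh'$ and $TZ+hJ^T$ equal $(\tilde H_{i+j+1})_{0\le i,j<d}$. Multiplying by $R$ on both sides gives

$$RZ^T+VC'=ZR+CV'. \tag{4}$$

Introduce scalar variables $x,z$ and the generating functions

$$R(x,z)=\sum_{i,j}R_{i,j}x^iz^j,\qquad V(x)=\sum_iV_ix^i,\qquad V'(z)=\sum_jV'_jz^j,$$

$$\gamma(x)=x^dI-\sum_iC_ix^i,\qquad \gamma'(z)=z^dI-\sum_jC'_jz^j .$$

The generating function of $RZ^T$ is $zR(x,z)-z^dV(x)$, and that of $ZR$ is $xR(x,z)-x^dV'(z)$. So (4) becomes

$$(z-x)R(x,z)=V(x)\gamma'(z)-\gamma(x)V'(z).$$

Comparing coefficients of $x^iz^{j+1}$ and telescoping, we obtain

$$R_{i,j}=\sum_{l=0}^{i}\big(V_{i-l}\,\gamma'_{j+l+1}-\gamma_{i-l}\,V'_{j+l+1}\big), \tag{5}$$

where coefficients outside their ranges are zero.

The right side of (5) is a difference of two products, each of a block Toeplitz matrix and a block Hankel matrix. Multiplying it by a block column or a block row takes four products of $m\times m$ matrix polynomials of degree $O(d)$. Multiplication by $T$ takes one such product. By Fact 6(a), each product has a shallow circuit of size $\tilde O(m^\omega dp)$.

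We now compute the four matrices by doubling the precision. Modulo $t$, formula (1) gives $R$, and hence all four, with $O(N^\omega)$ gates.

Suppose that $\bar C,\bar V,\bar C',\bar V'$ are correct modulo $t^b$. Let $\bar R$ be the matrix defined from them by (5), so that $\bar R\equiv R\pmod{t^b}$. We do not form $\bar R$ explicitly. Replace $\bar C$ by $\bar C+\bar R(h-T\bar C)$. The new error is

$$(I-\bar RT)(C-\bar C)\equiv0\pmod{t^{2b}}.$$

The same update, with $J$ in place of $h$, improves $\bar V$. Symmetrically, replace $\bar C'$ by $\bar C'+(h'-\bar C'T)\bar R$, and treat $\bar V'$ likewise with $J^T$ in place of $h'$.

After $\lceil\log_2p\rceil$ steps, all four matrices are correct modulo $t^p$. Each step uses a constant number of the products described above, so the circuit is shallow and has the stated size. □
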